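\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Nor}{Nor}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}_{\alpha}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}_{ad}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bJ}{\mathbf{J}}

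\begin{document}
\title{Closed-loop solvability under indefinite quadratic constraints: a sharp threshold for nondegenerate regime-switching jump-diffusion systems in infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study an infinite-horizon stochastic linear-quadratic (SLQ) problem whose $n$-dimensional state jumps at the switching times of a Markov chain. The values of $k$ further quadratic functionals are constrained, and all weights may be indefinite. Call the system nondegenerate, for a given initial law, if admissible controls exist and each of them gives the state a positive definite integrated second moment in every regime. For nondegenerate systems and $k\le n$, we prove that an optimal control exists if and only if a static stabilizing feedback is optimal. For a convex constraint set satisfying a constraint qualification, this is also equivalent to the existence of multipliers for which coupled algebraic Riccati equations (CAREs) have a static stabilizing solution meeting feasibility and complementarity conditions. The case $k=0$ contains the closed-loop solvability theorem of Ding, Wu, Xiong and Zhang. The bound $n$ is sharp for every nondegenerate system, and for such systems we find, for each $k$, the exact worst-case number of constant gains needed for optimality. Without nondegeneracy or stabilizability, we describe the attainable second moments exactly and show that an optimal control, if one exists, can be chosen to be a static feedback after an arbitrarily short time. The results are applied to wealth tracking under investment mandates.

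\section{Introduction}
Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ be a filtered probability space satisfying the usual conditions. It carries a one-dimensional $\mathbb F$-Brownian motion $W$ and an irreducible $\mathbb F$-Markov chain $\alpha$ on $\mathcal S=\{1,\dots,L\}$ with generator $(\pi_{ij})$. If $N_j(t)$ counts the transitions into $j$ during $(0,t]$, then
$$\widetilde N_j(t)\triangleq N_j(t)-\int_0^t\lambda_j(s)ds,\qquad \lambda_j(s)\triangleq\sum_{i\ne j}\pi_{ij}\ind{\alpha_{s-}=i},$$
is an $\mathbb F$-martingale. Fix $n,m\ge1$ and a square integrable, $\mathcal F_0$-measurable $\xi$ with values in $\R^n$. The initial pair $(\xi,\alpha_0)$ may be deterministic or random, and $\mathbb F$ may be the natural filtration.

A control is a predictable $\R^m$-valued process $u$ with $\E\int_0^T|u|^2dt<\infty$ for all $T$. Its state process solves
\begin{equation}\label{state}
\left\{\begin{aligned}
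dX(t)&=[A(\alpha_t)X(t)+B(\alpha_t)u(t)]dt+[C(\alpha_t)X(t)+D(\alpha_t)u(t)]dW(t)\\
&\quad+\sum_{j=1}^L[E_j(\alpha_{t-})X(t-)+F_j(\alpha_{t-})u(t)]d\widetilde N_j(t),\\
X(0)&=\xi,
\end{aligned}\right.
\end{equation}
where the coefficients in each regime are constant matrices. We write $z(t)\in\R^{n+m}$ for the column vector $(X(t-),u(t))$. The control is admissible, written $u\in\cU$, if $\E\int_0^\infty|z(t)|^2dt<\infty$. For such $u$ and $l=0,1,\dots,k$, set
\begin{equation}\label{cost}
J_l(u)\triangleq\E\int_0^\infty\langle G_l(\alpha_t)z(t),z(t)\rangle dt,\qquad
G_l(i)=\begin{pmatrix}Q_l(i)&S_l(i)^\top\\ S_l(i)&R_l(i)\end{pmatrix},
\end{equation}
and $\bJ\triangleq(J_1,\dots,J_k)$. The $G_l(i)$ are arbitrary symmetric matrices. Given a set $\cC\subseteq\R^k$, we call $u\in\cU$ feasible if $\bJ(u)\in\cC$.

\medskip
\noindent\textbf{Problem (CM-SLQ)$_\infty$.} Find a feasible control that minimizes $J_0$ among all feasible controls.
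\medskip

For $k=0$ and a deterministic initial pair, this is the problem of Ding, Wu, Xiong and Zhang \cite{DWXZ}. Earlier work on the unconstrained problem includes the semidefinite programming approach of Ait Rami and Zhou \cite{RZ} and Yao et al.\ \cite{YZZ}, and its extension to Markov-modulated diffusions by Li et al.\ \cite{LZR}. For stabilizable diffusions, Sun and Yong \cite{SY} showed that open-loop solvability, closed-loop solvability and the existence of a static stabilizing Riccati solution are equivalent. Wu et al.\ \cite{WLZ} obtained this equivalence under regime switching. Ding et al.\ \cite[Theorem 3.1]{DWXZ} added the jumps in \eqref{state} and proved, under stabilizability, that closed-loop solvability is equivalent to the existence of a static stabilizing solution of CAREs. More recently, Sun et al.\ \cite{SYZ} used invariant subspaces to study stabilizability of diffusions from a single initial state.

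Quadratic constraints also have a long history. Yakubovich \cite{Yak} treated nonconvex infinite-horizon problems by Lagrange duality, and Lim and Zhou \cite{LZ} studied integral quadratic constraints for diffusions. In discrete time, Gattami \cite{Gat1,Gat2} and Gramlich et al.\ \cite{GGZSE} handled indefinite constraints by taking second moments as the unknowns. Wang et al.\ \cite{WGT} used this device for Markov jump systems with multiplicative noise, and we use it too. The controller that it produces is in general a linear feedback plus an independent random signal. For stable deterministic discrete-time systems started at zero, You et al.\ \cite{YGD} identified the closure of the set of Gramians and observed that the set itself can be smaller.

We ask when the constrained problem is solved exactly by the strategies of \cite{DWXZ}, namely static stabilizing feedbacks with no added signal. Duality alone does not answer this. At the optimal multiplier the Riccati equations may be singular, so the Lagrangian can have many minimizers, and the static ones may all violate the constraints. Our contributions are as follows.
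\begin{itemize}
\item[(i)] Under the nondegeneracy assumption (A1) below, open-loop and closed-loop solvability are equivalent whenever $k\le n$. If $\cC$ is convex and a constraint qualification holds, both are characterized by CAREs with multipliers (Theorem \ref{thm-main}). The theorem of \cite{DWXZ} follows from the case $k=0$ (Remark \ref{rmk-source}).
\item[(ii)] Under (A1), a solvable problem with $k$ constraints has an optimal feedback that uses
\begin{equation}\label{gk}
g(k)\triangleq1+\Big\lceil\frac{\nu(k)}n\Big\rceil,\qquad
\nu(k)\triangleq\max\Big\{\nu\in\{0,\dots,m\}\ \Big|\ n\nu+\frac{\nu(\nu+1)}2\le k\Big\},
\end{equation}
constant gains on a deterministic schedule. For every system satisfying (A1), there are $k$ constraints for which fewer gains do not suffice (Theorem \ref{thm-gains}). In particular, the bound $k\le n$ in (i) is sharp.
\item[(iii)] For every system and initial pair, we give an exact algebraic description of the attainable second moments (Theorem \ref{thm-moments}). It yields a solvability criterion that needs no stabilizability, nondegeneracy or constraint qualification (Theorem \ref{thm-general}).
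\end{itemize}
Two further tools are borrowed from optimization. The rank count in Lemma \ref{lem-rank} is the argument of Barvinok \cite{Bar} and Pataki \cite{Pat}, from which Beck \cite{Beck} derived an analogous threshold for static quadratic matrix programs. The iteration in Theorem \ref{thm-general} is facial reduction in the sense of Borwein and Wolkowicz \cite{BW}. Our main work is to realize a prescribed moment matrix exactly by a control of the required form.

Section \ref{sec-2} determines the attainable moments, and Section \ref{sec-3} proves the solvability theorems. Section \ref{sec-4} treats wealth tracking, and Section \ref{sec-5} solves two examples.

\section{Preliminary results}\label{sec-2}
Let $\mathbb S^d$ be the space of symmetric $d\times d$ matrices, and let $\cD(\mathbb B)$ be the set of $L$-tuples with entries in $\mathbb B$. Products, inverses, ranges, inequalities and inclusions of tuples are understood regime by regime. On $\cD(\mathbb S^d)$ we use $\langle P,Y\rangle\triangleq\sum_i\tr[P(i)Y(i)]$, and $\|\cdot\|$ is the largest operator norm of an entry. A \emph{family} is an $L$-tuple of subspaces. A tuple is positive (semi)definite \emph{on} a family if its quadratic forms, restricted to these subspaces, are so. We write $i\to j$ if $i\ne j$ and $\pi_{ij}>0$. The letter $\beta$ denotes positive constants that may change from line to line.

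Put $\Gamma\triangleq(I_n\ \ 0)\in\R^{n\times(n+m)}$ and
\begin{gather*}
\bar A(i)\triangleq(A(i)\ \ B(i))-\sum_{j\ne i}\pi_{ij}(E_j(i)\ \ F_j(i)),\\
\bar C(i)\triangleq(C(i)\ \ D(i)),\qquad \bar E_j(i)\triangleq(I+E_j(i)\ \ F_j(i)).
\end{gather*}
Between switches, $dX=\bar Az\,dt+\bar Cz\,dW$. A switch from $i$ to $j$ moves the state to $\bar E_j(i)z$. For $P\in\cD(\mathbb S^n)$, define
\begin{align*}
(\cG P)(i)&\triangleq\Gamma^\top P(i)\bar A(i)+\bar A(i)^\top P(i)\Gamma+\bar C(i)^\top P(i)\bar C(i)\\
&\quad+\sum_{j\ne i}\pi_{ij}\big[\bar E_j(i)^\top P(j)\bar E_j(i)-\Gamma^\top P(i)\Gamma\big].
\end{align*}
The adjoint of $\cG$ acts on $Z\in\cD(\mathbb S^{n+m})$ by
\begin{equation}\label{adjoint}
\begin{aligned}
(\cG^*Z)(j)&=\bar A(j)Z(j)\Gamma^\top+\Gamma Z(j)\bar A(j)^\top+\pi_{jj}\Gamma Z(j)\Gamma^\top\\
&\quad+\bar C(j)Z(j)\bar C(j)^\top+\sum_{i\ne j}\pi_{ij}\bar E_j(i)Z(i)\bar E_j(i)^\top .
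\end{aligned}
\end{equation}
For a control $u$ and a bounded stopping time $\tau$, introduce the tuples
\begin{gather*}
\Sigma(i)\triangleq\E[\xi\xi^\top\ind{\alpha_0=i}],\qquad
y^u_\tau(i)\triangleq\E[X(\tau)X(\tau)^\top\ind{\alpha_\tau=i}],\\
Z^u_\tau(i)\triangleq\E\int_0^\tau z(t)z(t)^\top\ind{\alpha_t=i}dt .
\end{gather*}
It\^o's formula for $\langle P(\alpha_t)X(t),X(t)\rangle$, as in \cite[Lemma 3.1]{DWXZ}, gives $\langle P,y^u_\tau\rangle=\langle P,\Sigma\rangle+\langle\cG P,Z^u_\tau\rangle$ for every $P$. Thus
\begin{equation}\label{ito}
y^u_\tau=\Sigma+\cG^*Z^u_\tau .
\end{equation}
For $u\in\cU$ we call $Z^u\triangleq Z^u_\infty$ its \emph{moment matrix}. In this case $y^u_t$ converges by \eqref{ito} and is integrable in $t$, so its limit is zero. Hence
$$\cZ\triangleq\{Z^u\mid u\in\cU\}\ \subseteq\ \cZ^+\triangleq\{Z\in\cD(\mathbb S^{n+m})\mid Z\ge0,\ \Sigma+\cG^*Z=0\}.$$
Since $J_l(u)=\langle G_l,Z^u\rangle$, we also write $J_l(Z)\triangleq\langle G_l,Z\rangle$ and speak of feasible and optimal elements of $\cZ$.

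By the extended Schur lemma \cite{Alb}, every $Z\ge0$ can be written as
$$Z=[\Theta,Y,\Delta]\triangleq\begin{pmatrix}I&0\\ \Theta&I\end{pmatrix}\begin{pmatrix}Y&0\\0&\Delta\end{pmatrix}\begin{pmatrix}I&0\\ \Theta&I\end{pmatrix}^{\!\top}$$
with $\Theta\in\cD(\R^{m\times n})$, $Y\ge0$ and $\Delta\ge0$. Then
\begin{equation}\label{range}
\ran Z=\{(x,\Theta x+v)\mid x\in\ran Y,\ v\in\ran\Delta\}.
\end{equation}
Moreover $\cG^*[\Theta,Y,\Delta]=\cT_\Theta Y+\mathcal B\Delta$, where $\cT_\Theta Y\triangleq\cG^*[\Theta,Y,0]$ for any symmetric $Y$, and
$$(\mathcal B\Delta)(j)\triangleq D(j)\Delta(j)D(j)^\top+\sum_{i\ne j}\pi_{ij}F_j(i)\Delta(i)F_j(i)^\top\ge0 .$$
By \eqref{adjoint}, $\cT_\Theta$ is the sum of a map $Y\mapsto\hat AY+Y\hat A^\top$ and an order-preserving map. The Lie product formula shows that $e^{t\cT_\Theta}$ preserves order for $t\ge0$.

The \emph{outcome} of $\Theta$ is the control $u^\Theta(t)=\Theta(\alpha_{t-})X(t-)$. By \eqref{ito}, $y^{u^\Theta}_t=e^{t\cT_\Theta}\Sigma$. As in \cite{DWXZ}, let $\cH$ be the set of those $\Theta$ whose outcome is admissible from every deterministic initial pair. Equivalently, $e^{t\cT_\Theta}\to0$ as $t\to\infty$. Hence $\cH$ is open, and $\cT_\Theta$ is invertible for $\Theta\in\cH$.

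\begin{lemma}\label{lem-lower}
Given $\Theta$ and $T>0$, there is $\beta$ such that every control $u$, with $v(t)\triangleq u(t)-\Theta(\alpha_{t-})X(t-)$, satisfies
$$y^u_t\ge e^{t\cT_\Theta}\Sigma-\beta\Big(\E\int_0^t|X(s)||v(s)|ds\Big)I,\qquad 0\le t\le T.$$
\end{lemma}
\begin{proof}
Expanding $zz^\top$ in \eqref{ito} gives $\frac{d}{dt}y^u_t=\cT_\Theta y^u_t+\mathcal B\Delta_t+\chi_t$ for almost every $t$. Here $\Delta_t(i)=\E[v(t)v(t)^\top\ind{\alpha_t=i}]$, and the cross terms satisfy $\|\chi_t\|\le\beta\,\E[|X(t)||v(t)|]$. Apply variation of constants and discard the contribution of $\mathcal B\Delta_t$, which is positive semidefinite.
\end{proof}

\begin{lemma}\label{lem-static}
Let $Z=[\Theta,Y,\Delta]\in\cZ^+$. Then $u^\Theta\in\cU$, and its moment matrix is $[\Theta,Y^\Theta,0]$, where
$$Y^\Theta\triangleq\int_0^\infty e^{t\cT_\Theta}\Sigma\,dt\le Y,\qquad \ran\Sigma\subseteq\ran Y^\Theta\subseteq\ran Y.$$
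If $\Delta=0$ and $\ran\Sigma=\ran Y$, then $Z^{u^\Theta}=Z$.
\end{lemma}
\begin{proof}
We have $\Sigma=-\cT_\Theta Y-\mathcal B\Delta\le-\cT_\Theta Y$. Therefore
$$\int_0^Te^{t\cT_\Theta}\Sigma\,dt\le Y-e^{T\cT_\Theta}Y\le Y,$$
and the first inequality is an equality if $\Delta=0$. This gives admissibility and $Y^\Theta\le Y$. Continuity at $t=0$ gives $\ker Y^\Theta\subseteq\ker\Sigma$. If $\ran\Sigma=\ran Y$, then $Y\le\beta Y^\Theta$, and so $0\le e^{T\cT_\Theta}Y\le\beta\int_T^\infty e^{t\cT_\Theta}\Sigma\,dt\to0$. For $\Delta=0$ this yields $Y^\Theta=Y$.
\end{proof}

The inclusion $\cZ\subseteq\cZ^+$ can be strict, and the difference is detected by ranges. For a family $K$ in $\R^{n+m}$, set $V_0\triangleq\ran\Sigma$, $K_s\triangleq K\cap\Gamma^{-1}V_s$ and
$$V_{s+1}(j)\triangleq V_s(j)+\bar A(j)K_s(j)+\bar C(j)K_s(j)+\sum_{i:\,i\to j}\bar E_j(i)K_s(i),$$
where $\Gamma^{-1}$ denotes the preimage. This increasing sequence is constant for $s\ge nL$. We denote its limit by $\cR(K)$.

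\begin{definition}
A family $K$ is \emph{invariant} if $\ran\Sigma+\bar AK+\bar CK\subseteq\Gamma K$ and $\bar E_j(i)K(i)\subseteq\Gamma K(j)$ whenever $i\to j$. It is \emph{reachable} if $\cR(K)=\Gamma K$.
\end{definition}

The recursion has the following properties.
\begin{itemize}
\item[(R1)] If $K\subseteq K'$, then $\cR(K)\subseteq\cR(K')$.
\item[(R2)] If $K'$ is invariant and $K\cap\ker\Gamma\subseteq K'\subseteq K$, then $\cR(K)\subseteq\Gamma K'$. Indeed, $K'=K\cap\Gamma^{-1}(\Gamma K')$, so $V_s\subseteq\Gamma K'$ by induction.
\item[(R3)] If $\cR(K)\subseteq\Gamma K$, then $K\cap\Gamma^{-1}\cR(K)$ has projection $\cR(K)$ and is invariant, because the recursion has stopped. In particular, reachable families are invariant.
\end{itemize}
Below, ``a.e.'' refers to $dt\otimes d\mathbb P$.

\begin{lemma}\label{lem-inv}
\begin{itemize}
\item[(i)] For every control $u$ and $0<T<\infty$, the family $\ran Z^u_T$ is invariant. If $u\in\cU$, this also holds for $T=\infty$.
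\item[(ii)] Let $K$ be invariant, and let $\Theta$ satisfy $(x,\Theta(i)x)\in K(i)$ for all $i$ and $x\in\Gamma K(i)$. Suppose that $u(t)=\Theta(\alpha_{t-})X(t-)+v(t)$ with $(0,v(t))\in K(\alpha_t)$ a.e. Then almost surely $X(t)\in\Gamma K(\alpha_t)$ for all $t$, and $z(t)\in K(\alpha_t)$ a.e.
\end{itemize}
\end{lemma}
\begin{proof}
In (i), put $K=\ran Z^u_T$. In both parts, let $\Pi(i)$ be the orthogonal projection onto $(\Gamma K(i))^\perp$, and let $\eta(t)\triangleq\Pi(\alpha_t)X(t)$.

(i) A matrix annihilates $K(i)$ if and only if it annihilates $z(t)$ a.e.\ on $\{t<T,\ \alpha_t=i\}$. Hence $\eta=0$ a.e.\ on $[0,T)$, and by right continuity $\eta$ vanishes identically there. At $t=0$ this gives $\ran\Sigma\subseteq\Gamma K$. On $[0,T)$ we have
$$0=d\eta=\Pi(\alpha_t)\bar A(\alpha_t)z\,dt+\Pi(\alpha_t)\bar C(\alpha_t)z\,dW+\sum_j\Pi(j)\bar E_j(\alpha_{t-})z\,dN_j .$$
Taking the expected quadratic variation yields
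$$\E\int_0^T\Big[|\Pi(\alpha_t)\bar C(\alpha_t)z|^2+\sum_j\lambda_j(t)|\Pi(j)\bar E_j(\alpha_t)z|^2\Big]dt=0 .$$
So both stochastic integrals vanish, and then the drift vanishes a.e.\ as well. These are the required inclusions.

(ii) Let $z=(x,\Theta(i)x+v)$ with $x\in\R^n$ and $(0,v)\in K(i)$. Then $z-(\Pi(i)x,\Theta(i)\Pi(i)x)\in K(i)$. By invariance, the vectors $\Pi(i)\bar A(i)z$, $\Pi(i)\bar C(i)z$ and $\Pi(j)\bar E_j(i)z$ for $i\to j$ have norm at most $\beta|\Pi(i)x|$. Hence $\langle(\cG\Pi)(i)z,z\rangle\le\beta|\Pi(i)x|^2$. Pairing \eqref{ito} with $\Pi$ gives $\E|\eta(t)|^2\le\beta\int_0^t\E|\eta(s)|^2ds$. Gronwall's inequality and right continuity give $\eta\equiv0$, and both claims follow.
\end{proof}

\begin{theorem}\label{thm-moments}
For every system \eqref{state} and every initial pair,
$$\cZ=\{Z\in\cZ^+\mid\ran Z\text{ is reachable}\},$$
and this set is convex. Moreover, for each $Z\in\cZ$ and $\varepsilon>0$, there are $u\in\cU$ and $\widehat\Theta\in\cD(\R^{m\times n})$ such that
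\begin{equation}\label{realize}
Z^u=Z,\qquad u(t)=\widehat\Theta(\alpha_{t-})X(t-)\quad\text{for }t>\varepsilon .
\end{equation}
\end{theorem}
\begin{proof}
Throughout, write $Z=[\Theta,Y,\Delta]$, $K=\ran Z$ and $V=\Gamma K=\ran Y$.

\textbf{Necessity.} Let $Z=Z^u$. By Lemma \ref{lem-inv}(i), $K$ is invariant, so $\cR(K)\subseteq V$ by (R2). By (R3), $K'=K\cap\Gamma^{-1}\cR(K)$ is invariant. Since $z(t)\in K(\alpha_t)$ a.e., \eqref{range} shows that Lemma \ref{lem-inv}(ii) applies to $K'$, $\Theta$ and $u$. Thus $X(t)\in\cR(K)(\alpha_t)$, which gives $V\subseteq\cR(K)$.

\textbf{Sufficiency.} We build the control in successive pieces. If $u$ is used up to a bounded stopping time $\tau$, then $\mathcal F_{\tau+\cdot}$, $W(\tau+\cdot)-W(\tau)$, $\alpha_{\tau+\cdot}$ and $X(\tau)$ form a setting of the same kind as in Section 1. We call it the restarted setting. By \eqref{ito}, for $Z\in\cZ^+$,
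\begin{equation}\label{restart}
\Sigma'+\cG^*Z'=0,\qquad\text{where }\Sigma'\triangleq y^u_\tau,\quad Z'\triangleq Z-Z^u_\tau .
\end{equation}
Here $\Sigma'$ is the initial moment of the restarted setting. If a control in that setting has moment matrix $Z'$, then appending it to $u$ gives moment matrix $Z$.

\emph{Step 1. In every setting, \eqref{realize} can be achieved if $Z\in\cZ^+$, $K$ is invariant and $\ran\Sigma=V$.}

We use induction on $\sum_i\rank Z(i)$. If $\Delta=0$, Lemma \ref{lem-static} applies. Otherwise choose $j$ and $0\ne h\in\ran\Delta(j)$, and consider
$$u^s(t)=\Theta(\alpha_{t-})X(t-)+v^s(t),\qquad v^s(t)=s\,h\,\ind{\alpha_{t-}=j},\qquad s\ge0 .$$
Let $\tau\in(0,\varepsilon/2)$ be deterministic. By Lemma \ref{lem-inv}(ii), $\ran Z^{u^s}_\tau\subseteq K$ and $\ran y^{u^s}_\tau\subseteq V$. For small $\tau$, the tuple $Z-Z^{u^0}_\tau$ is positive definite on $K$. The state is affine in $s$, so $Z^{u^s}_\tau$ is continuous in $s$. It is unbounded, because
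$$\E\int_0^\tau|v^s|^2dt=s^2|h|^2\int_0^\tau\mathbb P(\alpha_t=j)dt$$
and $\mathbb P(\alpha_t=j)>0$ for $t>0$ by irreducibility. Hence there is a first $s=s(\tau)$ at which $Z'=Z-Z^{u^s}_\tau$ ceases to be positive definite on $K$. At this value, $Z'\ge0$ has range in $K$ and smaller total rank than $Z$.

For this $s$ and $t\le\tau$, we have $0\le Z^{u^s}_t\le Z$. By \eqref{ito}, $\E|X(t)|^2\le\beta$ with $\beta$ independent of $\tau$. Also $\E\int_0^\tau|v^s|^2dt\le\tr\Delta(j)$. Lemma \ref{lem-lower} and the Cauchy--Schwarz inequality give
$$\Sigma'=y^{u^s}_\tau\ge e^{\tau\cT_\Theta}\Sigma-\beta\sqrt\tau\,I .$$
So $\ran\Sigma'=V$ if $\tau$ is small enough. By \eqref{restart} and Lemma \ref{lem-static} in the restarted setting, $V=\ran\Sigma'\subseteq\Gamma\ran Z'\subseteq V$. Thus $\ran Z'$ is a subfamily of $K$ with the same projection, and it is invariant in the restarted setting. The induction hypothesis, with $\varepsilon/2$ in place of $\varepsilon$, completes Step 1.

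\emph{Step 2. The general case.} Let $Z\in\cZ^+$ with $K$ reachable. Let $h_1(i),\dots,h_m(i)$ be the columns of $\Delta(i)$. For $\delta>0$, put $T=(m+1)\delta$ and
$$u(t)=\Theta(\alpha_{t-})X(t-)+v(t),\qquad v(t)=\sum_{a=1}^mh_a(\alpha_{t-})\ind{(a-1)\delta<t\le a\delta}.$$
By Lemma \ref{lem-inv}, $X(t)\in V(\alpha_t)$, and $K'\triangleq\ran Z^u_T$ is an invariant subfamily of $K$. Since $v$ is bounded uniformly in $\delta$, we may fix $\delta$ so that $T<\varepsilon/2$ and $Z-Z^u_T$ is positive definite on $K$.

We claim that $K'$ contains $K\cap\ker\Gamma=\{0\}\times\ran\Delta$. Let $(p,q)\perp K'(i)$. Then
$$\ind{\alpha_t=i}\big[\langle p+\Theta(i)^\top q,X(t)\rangle+\langle q,v(t)\rangle\big]=0\quad\text{a.e.\ on }(0,T).$$
Take expectations. The functions $\E[X(t)\ind{\alpha_t=i}]$ and $\mathbb P(\alpha_t=i)$ are continuous, and the latter is positive for $t>0$. So the step function with successive values $\langle q,h_1(i)\rangle,\dots,\langle q,h_m(i)\rangle,0$ agrees almost everywhere on $(0,T)$ with a continuous function. All its values are therefore zero. Thus $q\perp\ran\Delta(i)$, which proves the claim.

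By (R2), $V=\cR(K)\subseteq\Gamma K'$, so $\int_0^Ty^u_t\,dt$ has range $V$. By finite dimensionality, there are $t_1,\dots,t_d\in(0,T)$ such that $\sum_by^u_{t_b}$ has range $V$. We stop at one of these times, selected by the Brownian motion. Split $\R$ into intervals $I_1,\dots,I_d$ of standard Gaussian measure $1/d$. For $0<\theta<\min_bt_b$, let $\tau_\theta\triangleq t_b$ on $\Omega_b^\theta\triangleq\{W(\theta)/\sqrt\theta\in I_b\}$. This is a stopping time.

For any integrable random variable $\zeta$, backward martingale convergence and Blumenthal's zero-one law give $\E[\zeta\mid W(s),s\le\theta]\to\E\zeta$ in $L^1$ as $\theta\downarrow0$. Hence $\E[\zeta\,\mathbb I_{\Omega_b^\theta}]\to\E\zeta/d$, and so $y^u_{\tau_\theta}\to d^{-1}\sum_by^u_{t_b}$. For small $\theta$, therefore, $\Sigma'=y^u_{\tau_\theta}$ has range $V$. The tuple $Z'=Z-Z^u_{\tau_\theta}$ lies between $Z-Z^u_T$ and $Z$, so it has range $K$. By \eqref{restart}, Step 1 applies in the restarted setting with $\varepsilon/2$. This proves \eqref{realize}.

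\textbf{Convexity.} A proper convex combination of two elements of $\cZ$ with ranges $K$ and $K'$ lies in $\cZ^+$ and has range $K+K'$. This family is invariant, so $\cR(K+K')\subseteq\Gamma(K+K')$ by (R2). The reverse inclusion follows from (R1).
\end{proof}

\begin{remark}\rm
Take $L=n=m=1$, $dX=u\,dt$ and $\xi=0$. Then $\cZ^+$ consists of all $\diag(a,b)$ with $a,b\ge0$, while $\cZ$ consists of those with $a,b>0$ together with $0$. So $\cZ$ need not be closed, and the range condition cannot be omitted.
\end{remark}

Our nondegeneracy assumption is the following.

\medskip
\noindent\textbf{(A1)} $\cU\ne\emptyset$, and $\E\int_0^\infty X(t)X(t)^\top\ind{\alpha_t=i}dt>0$ for all $u\in\cU$ and $i\in\mathcal S$.

\begin{remark}\label{rmk-A1}\rm
Assumption (A1) involves neither the weights nor $\cC$. By Lemma \ref{lem-static}, its positivity condition need only be checked for admissible outcomes $u^\Theta$. Suppose that $\cU\ne\emptyset$. Then (A1) holds whenever $\Sigma>0$. It can also hold at a deterministic pair $(x,i_0)$. By Lemma \ref{lem-inv}(i), this is the case if all $F_j=0$ and the only family $V$ with $x\in V(i_0)$ and $(I+E_j(i))V(i)\subseteq V(j)$ for $i\to j$ is $V\equiv\R^n$. Section \ref{sec-4} gives a criterion with $F_j\ne0$.
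\end{remark}

For $\Theta\in\cH$ and $\Delta\ge0$, define
$$Z^{\Theta,\Delta}\triangleq[\Theta,Y,\Delta],\qquad Y=\int_0^\infty e^{t\cT_\Theta}(\Sigma+\mathcal B\Delta)dt=-\cT_\Theta^{-1}(\Sigma+\mathcal B\Delta).$$
Then $Z^{\Theta,\Delta}\in\cZ^+$, and $Z^{\Theta,0}$ is the moment matrix of $u^\Theta$.

\begin{proposition}\label{prop-A1}
Under (A1), we have $\cH\ne\emptyset$ and $\cZ=\cZ^+=\{Z^{\Theta,\Delta}\mid\Theta\in\cH,\ \Delta\ge0\}$. Every element of this closed set has $Y>0$.
\end{proposition}
\begin{proof}
Let $Z=[\Theta,Y,\Delta]\in\cZ^+$. Lemma \ref{lem-static} and (A1) give $0<Y^\Theta\le Y$. Every symmetric tuple lies between $-\beta Y^\Theta$ and $\beta Y^\Theta$ for some $\beta$, and $e^{T\cT_\Theta}Y^\Theta=\int_T^\infty e^{t\cT_\Theta}\Sigma\,dt\to0$. Hence $\Theta\in\cH$ and $Z=Z^{\Theta,\Delta}$. The family $\ran Z$ contains the range of $[\Theta,Y^\Theta,0]\in\cZ$. By (R1) and Theorem \ref{thm-moments}, $\cR(\ran Z)\equiv\R^n$, and so $Z\in\cZ$. Finally, $\cH\ne\emptyset$ because $\cZ\ne\emptyset$.
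\end{proof}

\section{Main results}\label{sec-3}
Feasibility depends on the initial pair, so the following notions refer to the given pair $(\xi,\alpha_0)$.

\begin{definition}
\begin{itemize}
\item[(i)] Problem (CM-SLQ)$_\infty$ is \emph{open-loop solvable} if it has an optimal control.
\item[(ii)] It is \emph{closed-loop solvable} if $u^\Theta$ is optimal for some $\Theta\in\cH$.
\item[(iii)] A control is a \emph{$g$-gain feedback} if $u(t)=\Theta_{\iota(t)}(\alpha_{t-})X(t-)$ for some $\Theta_1,\dots,\Theta_g\in\cD(\R^{m\times n})$ and some predictable schedule $\iota$ with values in $\{1,\dots,g\}$.
\end{itemize}
\end{definition}

For $\kappa\in\R^k$ and $P\in\cD(\mathbb S^n)$, define the blocks
\begin{equation}\label{H}
\begin{pmatrix}\mathcal M_\kappa(P,i)&\mathcal L_\kappa(P,i)\\ \mathcal L_\kappa(P,i)^\top&\mathcal N_\kappa(P,i)\end{pmatrix}
\triangleq G_0(i)+\sum_{l=1}^k\kappa_lG_l(i)+(\cG P)(i).
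\end{equation}
They are the operators $\mathcal M,\mathcal L,\mathcal N$ of \cite{DWXZ} for the weight $G_0+\sum_l\kappa_lG_l$. The corresponding CAREs are
\begin{equation}\label{CARE}
\left\{\begin{aligned}
&\mathcal M_\kappa(P,i)-\mathcal L_\kappa(P,i)\mathcal N_\kappa(P,i)^\dag\mathcal L_\kappa(P,i)^\top=0,\\
&\mathcal L_\kappa(P,i)[I-\mathcal N_\kappa(P,i)\mathcal N_\kappa(P,i)^\dag]=0,\qquad\mathcal N_\kappa(P,i)\ge0,\qquad i\in\mathcal S,
\end{aligned}\right.
\end{equation}
where $\dag$ denotes the Moore--Penrose inverse.

\begin{definition}
A solution $P$ of \eqref{CARE} is a \emph{static stabilizing solution} if some $\Theta\in\cH$ satisfies
\begin{equation}\label{assoc}
\mathcal N_\kappa(P,i)\Theta(i)+\mathcal L_\kappa(P,i)^\top=0,\qquad i\in\mathcal S .
\end{equation}
Any such $\Theta$ is said to be \emph{associated} with $P$.
\end{definition}
This agrees with \cite[Definition 3.2]{DWXZ}, since the solutions of \eqref{assoc} are $-\mathcal N_\kappa^\dag\mathcal L_\kappa^\top+(I-\mathcal N_\kappa^\dag\mathcal N_\kappa)\Phi$ with $\Phi$ arbitrary.

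For $c\in\cC$, let $\Nor(\cC,c)\triangleq\{\kappa\mid\langle\kappa,c'-c\rangle\le0\text{ for all }c'\in\cC\}$. Writing $\ri$ for the relative interior, we state the constraint qualification.

\medskip
\noindent\textbf{(A2)} $\cC$ is convex and $0\in\ri(\bJ(\cU)-\cC)$.
\medskip

\noindent For convex $\cC$, it holds if $\bJ(u)$ is interior to $\cC$ for some $u\in\cU$. It does not require the functionals $J_l$ to be convex.

\begin{theorem}\label{thm-main}
Let (A1) hold.
\begin{itemize}
\item[(i)] If $k\le n$, then Problem (CM-SLQ)$_\infty$ is open-loop solvable if and only if it is closed-loop solvable.
\item[(ii)] Let (A2) also hold, with $k$ arbitrary. The problem is open-loop solvable if and only if there are $\kappa\in\R^k$, a static stabilizing solution $P$ of \eqref{CARE}, an associated $\Theta$ and $\Delta\ge0$ such that
\begin{equation}\label{compl}
\mathcal N_\kappa(P,i)\Delta(i)=0\ \ (i\in\mathcal S),\qquad c\triangleq\bJ(Z^{\Theta,\Delta})\in\cC,\qquad\kappa\in\Nor(\cC,c).
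\end{equation}
The optimal value is then
\begin{equation}\label{value}
\E\langle P(\alpha_0)\xi,\xi\rangle-\langle\kappa,c\rangle .
\end{equation}
If $k\le n$, the equivalence remains true when $\Delta=0$ is required, and then $u^\Theta$ is optimal.
\item[(iii)] The problem is open-loop solvable if $\cC$ is closed, a feasible control exists, and $G_0+\cG P>0$ for some $P\in\cD(\mathbb S^n)$.
\end{itemize}
\end{theorem}

The proof uses two lemmas.

\begin{lemma}\label{lem-rank}
If (A1) holds and the problem is open-loop solvable, then there is an optimal $Z^{\Theta,\Delta}$ for which the ranks $\nu_i\triangleq\rank\Delta(i)$ satisfy
\begin{equation}\label{rankbound}
\sum_{i=1}^L\Big[n\nu_i+\frac{\nu_i(\nu_i+1)}2\Big]\le k .
\end{equation}
\end{lemma}
\begin{proof}
Choose an optimal $Z\in\cZ$ of least total rank. By Proposition \ref{prop-A1}, $Z=Z^{\Theta,\Delta}$ and $\rank Z(i)=n+\nu_i$. The symmetric tuples $Z'$ with $\ran Z'\subseteq\ran Z$ form a space of dimension
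$$\sum_i\frac{(n+\nu_i)(n+\nu_i+1)}2=\frac{Ln(n+1)}2+\sum_i\Big[n\nu_i+\frac{\nu_i(\nu_i+1)}2\Big].$$
The conditions $\cG^*Z'=0$ and $\bJ(Z')=0$ are $Ln(n+1)/2+k$ linear equations. If \eqref{rankbound} fails, they have a solution $Z'\ne0$ in this space. Since $\cZ=\cZ^+$, the tuple $Z+sZ'$ is feasible whenever it is positive semidefinite. This is so for small $|s|$, and optimality forces $J_0(Z')=0$. The positive semidefinite cone contains no line, so the interval of such $s$ has a finite endpoint. At that endpoint $Z+sZ'$ is optimal and has smaller total rank, a contradiction.
\end{proof}

For a family $K$, let $\cZ_K\triangleq\{Z\in\cZ\mid\ran Z\subseteq K\}$. This set is convex by Theorem \ref{thm-moments}. The next lemma does not use (A1).

\begin{lemma}\label{lem-dual}
Let $K$ be the range of some element of $\cZ$, let $\cC'\subseteq\R^k$ be convex, and put $\mathcal O\triangleq\bJ(\cZ_K)-\cC'$. Suppose that $Z^*$ minimizes $J_0$ over $\{Z\in\cZ_K\mid\bJ(Z)\in\cC'\}$. Set $\kappa_0=1$ if $0\in\ri\mathcal O$, and $\kappa_0=0$ otherwise. Then there are $\kappa\in\Nor(\cC',\bJ(Z^*))$ and $P\in\cD(\mathbb S^n)$ such that
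$$H\triangleq\sum_{l=0}^k\kappa_lG_l+\cG P\ \text{ is positive semidefinite on }K,\qquad\langle H,Z^*\rangle=0 .$$
If $\kappa_0=0$, then $\kappa$ can be chosen not orthogonal to $\mathcal O$.
\end{lemma}
\begin{proof}
We first find $\kappa$ such that
\begin{equation}\label{saddle}
\kappa_0[J_0(Z)-J_0(Z^*)]+\langle\kappa,\bJ(Z)-c'\rangle\ge0,\qquad Z\in\cZ_K,\ c'\in\cC'.
\end{equation}
The set $\mathcal O$ is convex and contains $0$. If $0\notin\ri\mathcal O$, some linear function is nonnegative and not identically zero on $\mathcal O$ \cite[Theorem 11.6]{Roc}. This gives $\kappa$. If $0\in\ri\mathcal O$, consider
$$\phi(e)\triangleq\inf\{J_0(Z)\mid Z\in\cZ_K,\ \bJ(Z)-e\in\cC'\}.$$
This function is convex, its effective domain is $\mathcal O$, and $\phi(0)=J_0(Z^*)$. A convex function that is finite at a relative interior point of its domain has a subgradient there \cite[Theorems 7.2 and 23.4]{Roc}. Taking $-\kappa\in\partial\phi(0)$ gives \eqref{saddle}.

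With $Z=Z^*$, \eqref{saddle} says that $\kappa\in\Nor(\cC',\bJ(Z^*))$. With $c'=\bJ(Z^*)$, it says that $Z^*$ minimizes $\langle G,\cdot\rangle$ over $\cZ_K$, where $G\triangleq\sum_{l=0}^k\kappa_lG_l$.

Let $Z^\circ\in\cZ$ have range $K$. If $Z\in\cZ^+$ has range in $K$ and $0<s<1$, then $(1-s)Z+sZ^\circ$ has range exactly $K$, so it belongs to $\cZ_K$ by Theorem \ref{thm-moments}. Letting $s\downarrow0$, we see that $Z^*$ solves
$$\min\{\langle G,Z\rangle\mid Z\ge0,\ \ran Z\subseteq K,\ -\cG^*Z=\Sigma\}.$$
This is a semidefinite program in the symmetric matrices on $K$, and $Z^\circ$ is strictly feasible for it. A strictly feasible semidefinite program with finite value has a dual optimal solution with the same value \cite{VB}. Thus there is $P$ such that $G+\cG P\ge0$ on $K$ and $\langle P,\Sigma\rangle=\langle G,Z^*\rangle$. The last equality is $\langle H,Z^*\rangle=0$.
\end{proof}

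\begin{proof}[Proof of Theorem \ref{thm-main}]
(i) Each nonzero term in \eqref{rankbound} is at least $n+1$. So if $k\le n$, the optimal element given by Lemma \ref{lem-rank} has $\Delta=0$. It is the moment matrix of $u^\Theta$, and $\Theta\in\cH$. The converse is immediate.

(ii) \textbf{Necessity.} Let $Z^*=Z^{\Theta,\Delta}$ be given by Lemma \ref{lem-rank}, so that $\Delta=0$ if $k\le n$. Since $Z^{\Theta,I}>0$, Lemma \ref{lem-dual} applies with $K\equiv\R^{n+m}$ and $\cC'=\cC$, and $\kappa_0=1$ by (A2). We obtain $\kappa\in\Nor(\cC,c)$ and $P$ such that the tuple $H$ in \eqref{H} satisfies $H\ge0$ and $\langle H,Z^*\rangle=0$. Hence $H$ annihilates $\ran Z^*$. By \eqref{range} and $Y>0$,
$$\mathcal M_\kappa+\mathcal L_\kappa\Theta=0,\qquad\mathcal L_\kappa^\top+\mathcal N_\kappa\Theta=0,\qquad\mathcal N_\kappa\Delta=0,\qquad\mathcal N_\kappa\ge0 .$$
Thus $\mathcal L_\kappa=-\Theta^\top\mathcal N_\kappa$ and $\mathcal M_\kappa=\Theta^\top\mathcal N_\kappa\Theta=\mathcal L_\kappa\mathcal N_\kappa^\dag\mathcal L_\kappa^\top$. This proves \eqref{CARE}, \eqref{assoc} and \eqref{compl}.

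\textbf{Sufficiency.} This direction does not use (A2). By \eqref{CARE} and \eqref{assoc}, the tuple in \eqref{H} is $H=(-\Theta\ \ I)^\top\mathcal N_\kappa(-\Theta\ \ I)\ge0$. For every $Z\in\cZ$,
\begin{equation}\label{verify}
J_0(Z)=\langle P,\Sigma\rangle+\langle H,Z\rangle-\langle\kappa,\bJ(Z)\rangle .
\end{equation}
If $Z$ is feasible, the right side is at least $\langle P,\Sigma\rangle-\langle\kappa,c\rangle$, which is \eqref{value}. By \eqref{compl}, $Z^{\Theta,\Delta}$ is feasible and attains this bound. It is the moment matrix of a control by Proposition \ref{prop-A1}.

(iii) The feasible part of $\cZ=\cZ^+$ is nonempty and closed. On it, $J_0(Z)=\langle P,\Sigma\rangle+\langle G_0+\cG P,Z\rangle$ has compact sublevel sets, so the minimum is attained.
\end{proof}

\begin{remark}\label{rmk-source}\rm
To recover \cite[Theorem 3.1]{DWXZ}, let $k=0$ and $\cH\ne\emptyset$. Let $(\xi,\alpha_0)$ be uniform on $\{e_1,\dots,e_n\}\times\mathcal S$, where the $e_a$ are the coordinate vectors, and use the natural filtration. Then $\Sigma>0$, so (A1) holds, and (A2) is automatic. If an optimal control exists from each pair $(e_a,i)$, pasting these controls gives an optimal control from $(\xi,\alpha_0)$. Theorem \ref{thm-main} then provides a static stabilizing solution $P$. Conversely, given such a $P$, the identity \eqref{verify} holds for every initial pair. It shows that any associated $\Theta$ is optimal from every $(x,i)$, with value $\langle P(i)x,x\rangle$.
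\end{remark}

We next determine what replaces static feedback when $k>n$. The number $g(k)$ was defined in \eqref{gk}.

\begin{theorem}\label{thm-gains}
Fix a system and an initial pair satisfying (A1), and let $k\ge0$.
\begin{itemize}
\item[(i)] If Problem (CM-SLQ)$_\infty$ is open-loop solvable, then for every $\varepsilon>0$ some $g(k)$-gain feedback is optimal. Its schedule can be taken deterministic, with finitely many changes, all in $(0,\varepsilon)$, and with final gain in $\cH$.
\item[(ii)] Let $J_0(u)=\E\int_0^\infty(|X|^2+|u|^2)dt$. There are $k$ equality constraints satisfying (A2) for which the problem is open-loop solvable, but no $g$-gain feedback with $g<g(k)$ is feasible.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $Z=[\Theta,Y,\Delta]=Z^{\Theta,\Delta}$ be given by Lemma \ref{lem-rank}, and put $p=g(k)-1$. Then $\rank\Delta(i)\le\nu(k)\le pn$. If $p=0$, then $u^\Theta$ is optimal. Let $p\ge1$, and write $\Delta=\Upsilon\Upsilon^\top$ with $\Upsilon\in\cD(\R^{m\times pn})$. We construct a $(p+1)$-gain feedback whose moment matrix is exactly $Z$.

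The function $y^0_t\triangleq e^{t\cT_\Theta}\Sigma$ is analytic and positive semidefinite, and $\int_0^\infty y^0_tdt>0$ by (A1). So for each $i$, the matrices $y^0_t(i)$ with $0<t<\varepsilon$ have no common nonzero null vector. Choose $0<t_1<\dots<t_d<\varepsilon$ and $\delta>0$ such that
$$\sum_{b=1}^dy^0_{t_b}\ge3\delta I .$$
For small $\tau>0$, the intervals $(t_b+(a-1)\tau,\,t_b+a\tau]$ with $1\le a\le p$ and $1\le b\le d$ are disjoint and lie in $(0,\varepsilon)$. Let $T_a$ be their union over $b$.

Let $\mathcal Q_\tau$ be the compact convex set of pairs $\Psi\in\cD(\R^{m\times n})$, $\Xi=(\Xi_1\ \cdots\ \Xi_p)\in\cD(\R^{m\times pn})$ such that
$$\|\Psi\|\le\tau^{1/4},\qquad\|\Xi\|\le\|\Upsilon\|(\delta\tau)^{-1/2}.$$
To each pair we attach the feedback $u$ with time-dependent gain
$$\Theta^t\triangleq\Theta-\Psi+\sum_{a=1}^p\Xi_a\ind{t\in T_a}.$$
In the estimates below, $\beta$ is independent of small $\tau$ and of $(\Psi,\Xi)\in\mathcal Q_\tau$. We have
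$$\int_0^\varepsilon\|\Theta^t\|^2dt\le\beta,\qquad\int_0^\varepsilon\|\Theta^t-\Theta\|dt\le\beta\tau^{1/4}.$$
By \eqref{ito}, $\frac d{dt}\E|X(t)|^2\le\beta(1+\|\Theta^t\|^2)\E|X(t)|^2$. So the first bound and Gronwall's inequality give $\E|X(t)|^2\le\beta$ on $[0,\varepsilon]$. The second bound and Lemma \ref{lem-lower} then give $y^u_t\ge y^0_t-\beta\tau^{1/4}I$ on $[0,\varepsilon]$. Hence, for small $\tau$,
$$2\delta\tau I\le Y_a\triangleq\int_{T_a}y^u_t\,dt\le\beta\tau I,\qquad a=1,\dots,p .$$
Define
$$U\triangleq(Y_1\ \cdots\ Y_p)^\top\in\cD(\R^{pn\times n}),\qquad\Lambda\triangleq\diag(Y_1,\dots,Y_p)-UY^{-1}U^\top .$$
Since $\|U\|\le\beta\tau$, for small $\tau$ we have $\Lambda\ge\delta\tau I$ and $\|\Xi UY^{-1}\|\le\beta\tau^{1/2}\le\tau^{1/4}$. Therefore
$$(\Psi,\Xi)\longmapsto\big(\Xi UY^{-1},\ \Upsilon\Lambda^{-1/2}\big)$$
maps $\mathcal Q_\tau$ into itself. It is continuous, because $y^u_t$ solves the linear equation $\dot y=\cT_{\Theta^t}y$. Brouwer's theorem gives a fixed point. At that point $\Xi U=\Psi Y$ and $\Xi\Lambda\Xi^\top=\Delta$, that is,
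\begin{equation}\label{fixed}
\sum_a\Xi_aY_a=\Psi Y,\qquad\sum_a\Xi_aY_a\Xi_a^\top=\Delta+\Psi Y\Psi^\top .
\end{equation}

Since $\cH$ is open, $\widehat\Theta\triangleq\Theta-\Psi\in\cH$ for small $\tau$, and so $u\in\cU$. Put $O\triangleq(-\widehat\Theta\ \ I)$. The process $Oz$ equals $\Xi_aX$ on $T_a$ and vanishes outside these sets. Hence the left sides of \eqref{fixed} are $OZ^u\Gamma^\top$ and $OZ^uO^\top$. The right sides are $OZ\Gamma^\top$ and $OZO^\top$. Consequently $Z^u-Z=[\widehat\Theta,Y',0]$ for some symmetric $Y'$. Now $\cT_{\widehat\Theta}Y'=\cG^*(Z^u-Z)=0$, and $\cT_{\widehat\Theta}$ is invertible. Thus $Z^u=Z$, and $u$ is optimal.

(ii) Put $\nu=\nu(k)$ and fix $\Theta\in\cH$. Let $w(t)$ consist of the first $\nu$ coordinates of $u(t)-\Theta(\alpha_{t-})X(t-)$. Impose
\begin{equation}\label{hard}
\E\int_0^\infty wX^\top\ind{\alpha_t=1}dt=0,\qquad\E\int_0^\infty ww^\top\ind{\alpha_t=1}dt=I_\nu .
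\end{equation}
These are $n\nu+\nu(\nu+1)/2\le k$ scalar constraints on functionals of the form \eqref{cost}. Add trivial constraints $0=0$ to reach $k$. The tuple $Z^{\Theta,I}$ is feasible. It is positive definite, so it lies in $\ri\cZ$. Linear maps send relative interiors onto relative interiors, so (A2) holds. The problem is open-loop solvable by Theorem \ref{thm-main}(iii) with $P=0$.

By (A1) and \eqref{hard}, every feasible control has $\rank Z^u(1)\ge n+\nu$. For a $g$-gain feedback, $z(t)$ lies on $\{\alpha_{t-}=1\}$ in the union of the graphs of $\Theta_1(1),\dots,\Theta_g(1)$. Hence $\rank Z^u(1)\le gn$. Feasibility thus requires $g\ge1+\lceil\nu/n\rceil=g(k)$.
\end{proof}

\begin{remark}\rm
We have $g(k)=1$ exactly when $k\le n$. So for every system satisfying (A1), Theorem \ref{thm-main}(i) fails for some problem with $n+1$ constraints. Also $g(k)\le1+\lceil m/n\rceil$. Under (A1), two gains therefore suffice for any number of constraints when $m\le n$.
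\end{remark}

\begin{remark}\rm
Assumption (A1) cannot be dropped from Theorems \ref{thm-main}(i) and \ref{thm-gains}(i), because a jump can annihilate the state. Take $n=m=1$, $L=2$, $\pi_{12}=\pi_{21}=1$, $A\equiv-1$, $E_2(1)=-1$, all other coefficients zero, and $(\xi,\alpha_0)=(1,1)$. Then $0\in\cH$, and $X$ vanishes from the first switch on. The problem of minimizing $\E\int_0^\infty u^2dt$ subject to $\E\int_0^\infty u^2\ind{\alpha_t=2}dt=1$ has an optimal control, but no linear feedback is feasible. We do not determine the exact threshold for static feedback when (A1) fails.
\end{remark}

The last theorem of this section covers all systems and initial pairs. If $\cZ_K\ne\emptyset$, convexity shows that one range of an element of $\cZ_K$ contains all the others. We denote it by $K^\circ$. Then $\cZ_{K^\circ}=\cZ_K$.

\begin{theorem}\label{thm-general}
Assume neither (A1), (A2) nor $\cH\ne\emptyset$.
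\begin{itemize}
\item[(i)] If Problem (CM-SLQ)$_\infty$ is open-loop solvable, then for every $\varepsilon>0$ it has an optimal control of the form $u(t)=\widehat\Theta(\alpha_{t-})X(t-)$ for $t>\varepsilon$.
\item[(ii)] Let $\cC$ be convex. The problem is open-loop solvable if and only if some $Z^*\in\cZ^+$ has reachable range, satisfies $c\triangleq\bJ(Z^*)\in\cC$, and admits the following certificate. There are an integer $0\le q\le k$ and pairs $(\kappa^s,P^s)\in\R^k\times\cD(\mathbb S^n)$, $0\le s\le q$, such that $H^s\triangleq\ind{s=q}G_0+\sum_{l=1}^k\kappa^s_lG_l+\cG P^s$ satisfies
\begin{equation}\label{cert}
H^s\ge0\text{ on }K^s,\qquad\langle H^s,Z^*\rangle=0,\qquad\kappa^s\in\Nor(\cC^s,c).
\end{equation}
Here $K^0\triangleq(\R^{n+m})^\circ$, $\cC^0\triangleq\cC$, and
$$K^{s+1}\triangleq\{z\in K^s\mid\langle H^sz,z\rangle=0\}^\circ,\qquad\cC^{s+1}\triangleq\{c'\in\cC^s\mid\langle\kappa^s,c'-c\rangle=0\}.$$
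Such tuples $Z^*$ are exactly the moment matrices of the optimal controls. Under (A2), one can take $q=0$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from \eqref{realize}. In (ii), Theorem \ref{thm-moments} shows that the conditions preceding the certificate say that $Z^*$ is a feasible element of $\cZ$. For such $Z^*$ and any $Z\in\cZ$, the equality $\langle H^s,Z^*\rangle=0$ gives
\begin{equation}\label{level}
\ind{s=q}[J_0(Z)-J_0(Z^*)]=\langle H^s,Z\rangle+\langle\kappa^s,c-\bJ(Z)\rangle .
\end{equation}
Consider the statement
\begin{center}
$(\ast_s)$\quad every feasible $Z$ satisfies $Z\in\cZ_{K^s}$ and $\bJ(Z)\in\cC^s$.
\end{center}
It holds for $s=0$. Suppose that $(\ast_s)$ and \eqref{cert} hold at level $s$. For feasible $Z$, both terms on the right of \eqref{level} are then nonnegative. If $s<q$, both must vanish. Hence $K^{s+1}$ is well defined and $(\ast_{s+1})$ holds.

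\textbf{Necessity.} Let $Z^*$ be optimal, and suppose that $K^s$ and $\cC^s$ have been constructed with $(\ast_s)$. Apply Lemma \ref{lem-dual} with $K=K^s$, $\cC'=\cC^s$ and $\mathcal O^s\triangleq\bJ(\cZ_{K^s})-\cC^s$. If $0\in\ri\mathcal O^s$, we obtain \eqref{cert} with $q=s$ and stop. Otherwise we obtain \eqref{cert} without the term $G_0$, with $\kappa^s$ not orthogonal to $\mathcal O^s$. In that case \eqref{level} gives $\langle\kappa^s,\bJ(Z)-c\rangle=0$ on $\cZ_{K^{s+1}}$. Hence $\mathcal O^{s+1}\subseteq\mathcal O^s\cap(\kappa^s)^\perp$, and $\dim\mathcal O^{s+1}<\dim\mathcal O^s$. The construction therefore stops at some $q\le k$, and at $q=0$ under (A2).

\textbf{Sufficiency.} Given a certificate, $(\ast_q)$ holds by induction. Then \eqref{level} with $s=q$ shows that $J_0(Z)\ge J_0(Z^*)$ for every feasible $Z$.
\end{proof}

\section{Application to constrained lifetime wealth tracking}\label{sec-4}
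We add investment mandates to the tracking model of \cite[Section 4]{DWXZ}. In regime $i$, the interest rate is $r(i)$, and the stock has appreciation rate $\mu(i)$ and volatility $\sigma(i)$. Its relative price jump at a switch to $j$ is $\gamma_j(i)$. An investor who holds the amount $u$ in the stock has wealth
$$dX=\big[r(\alpha_t)X+(\mu(\alpha_t)-r(\alpha_t))u\big]dt+\sigma(\alpha_t)u\,dW+\sum_j\gamma_j(\alpha_{t-})u\,d\widetilde N_j,$$
with deterministic $X(0)=x$ and $\alpha_0=i_0$. The benchmark is $\bar X(t)=d\exp\int_0^tr(\alpha_s)ds$. For discount rates $\rho(i)>r(i)$, put
$$\widetilde X(t)=e^{-\int_0^t\rho(\alpha_s)ds}(X(t)-\bar X(t)),\qquad\widetilde u(t)=e^{-\int_0^t\rho(\alpha_s)ds}u(t).$$
This pair solves \eqref{state} with $n=m=1$, $\xi=x-d$ and
$$A=r-\rho,\qquad B=\mu-r,\qquad C=E_j=0,\qquad D=\sigma,\qquad F_j=\gamma_j .$$

\noindent\textbf{Problem (CLWT).} For $\lambda>0$, minimize $J_0=\E\int_0^\infty(\widetilde X^2+\lambda\widetilde u^2)dt$ over admissible $\widetilde u$ with $\bJ(\widetilde u)\in\cC$.
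\medskip

An example of a nonconvex mandate is the minimum exposure requirement $\E\int_0^\infty\widetilde u^2dt\ge c$. To verify (A1), define
$$a_i(\theta)\triangleq2[r(i)-\rho(i)]+2\Big[\mu(i)-r(i)-\sum_{j\ne i}\pi_{ij}\gamma_j(i)\Big]\theta+\sigma(i)^2\theta^2+\pi_{ii},$$
and consider the condition
\begin{equation}\label{market}
a_i\big(-1/\gamma_j(i)\big)\ge0\qquad\text{whenever }i\to j\text{ and }\gamma_j(i)\ne0 .
\end{equation}
It says that the leverage needed to cancel the tracking error in a single price jump is too large to be stabilizing.

\begin{proposition}\label{prop-app}
Suppose that $x\ne d$, that \eqref{market} holds, that $\cC$ is closed and that a feasible control exists. Then (A1) holds, and Problem (CLWT) has an optimal $2$-gain feedback with a deterministic schedule. If $k=1$, it has an optimal control
$$u^*(t)=\Theta(\alpha_{t-})\big(X^*(t-)-\bar X(t)\big)\qquad\text{with }\Theta\in\cH .$$
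\end{proposition}
\begin{proof}
The zero control is admissible because $\rho>r$. If $u^\Theta$ is admissible, then $Y=Y^\Theta$ satisfies
$$a_j(\Theta(j))Y(j)+f_j=0,\qquad f_j\triangleq\Sigma(j)+\sum_{i\ne j}\pi_{ij}\big(1+\gamma_j(i)\Theta(i)\big)^2Y(i).$$
If $f_i>0$, then $Y(i)>0$ and $a_i(\Theta(i))<0$. By \eqref{market}, $1+\gamma_j(i)\Theta(i)\ne0$ whenever $i\to j$, and so $f_j>0$ for these $j$. Since $f_{i_0}\ge(x-d)^2>0$, irreducibility gives $Y>0$. Thus (A1) holds by Remark \ref{rmk-A1}. As $G_0>0$, Theorem \ref{thm-main}(iii) gives an optimal control. Theorems \ref{thm-gains}(i) and \ref{thm-main}(i) with $n=m=1$ finish the proof.
\end{proof}

\section{Numerical analysis}\label{sec-5}
For the bull and bear market of \cite[Section 5]{DWXZ}, the two numbers in \eqref{market} are $a_1(50/9)=361/225$ and $a_2(-20)=18.06$. So that market satisfies \eqref{market}. To obtain solutions in exact arithmetic, we now take $\pi_{12}=\pi_{21}=1$, $\lambda=2/3$, $x-d=1$, $i_0=1$ and the following parameters.
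\begin{center}
\begin{tabular}{ccccc}
\toprule
Regime $i$&$r(i)-\rho(i)$&$\mu(i)-r(i)$&$\sigma(i)$&$\gamma_{3-i}(i)$\\
\midrule
$1$&$-1/2$&$1$&$4/5$&$-3/5$\\
$2$&$-1/2$&$-1$&$4/5$&$3/5$\\
\bottomrule
\end{tabular}
\end{center}
Both numbers in \eqref{market} equal $46/9$, so (A1) holds. Under the strategy $\Theta=(\theta,-\theta)$, we have $\E\widetilde X(t)^2=e^{(\theta^2+2\theta-1)t}$ from either regime. Without constraints and with $P(1)=P(2)=P$, the CAREs reduce to $1-P-P^2/(\lambda+P)=0$. The stabilizing solution is $P=2/3$, with $\theta=-1/2$ and exposure $\E\int_0^\infty\widetilde u^2dt=1/7$.

\medskip
\noindent\textbf{One constraint.} Require $\E\int_0^\infty\widetilde u^2dt\ge4$. For $\kappa=-5/6$ and $P(1)=P(2)=1/3$, we find
$$\mathcal M_\kappa=\big(\tfrac23,\tfrac23\big),\qquad\mathcal L_\kappa=\big(\tfrac13,-\tfrac13\big),\qquad\mathcal N_\kappa=\big(\tfrac16,\tfrac16\big).$$
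So \eqref{CARE} holds, and the associated strategy is $\Theta=(-2,2)$. It gives $\E\widetilde X(t)^2=e^{-t}$ and exposure exactly $4$. Hence \eqref{compl} holds with $\Delta=0$. This static feedback is optimal, and \eqref{value} gives the value $1/3+10/3=11/3$. The effective control weight $\lambda+\kappa=-1/6$ is negative, so indefinite CAREs arise even though the objective is positive definite.

\medskip
\noindent\textbf{Two constraints.} Let $w=\widetilde u+\widetilde X/2$, which in regime $1$ is the deviation from the unconstrained optimal rule. In place of the previous mandate, require
$$\E\int_0^\infty w^2\ind{\alpha_t=1}dt\ge1,\qquad\E\int_0^\infty w\widetilde X\ind{\alpha_t=1}dt=0 .$$
For $\kappa=(-4/3,0)$ and $P(1)=P(2)=2/3$, we find
$$\mathcal M_\kappa=\big(0,\tfrac13\big),\qquad\mathcal L_\kappa=\big(0,-\tfrac23\big),\qquad\mathcal N_\kappa=\big(0,\tfrac43\big).$$
Conditions \eqref{CARE}, \eqref{assoc} and \eqref{compl} hold with $\Theta=(-1/2,1/2)$, $\Delta=(1,0)$ and $c=(1,0)$. The optimal value is $2/3+4/3=2$, and by Theorem \ref{thm-gains} a $2$-gain feedback attains it. No static feedback is feasible: the second constraint forces $\Theta(1)=-1/2$, and then the first one fails.

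\end{document}
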